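# (Im)possibility of Collective Intelligence with Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Muandet (2022) showed that a rational learning algorithm must learn from a single environment if it satisfies Pareto optimality, independence of irrelevant hypotheses, and invariance to recalibration of the risks. The argument forces the algorithm to pick one of two models. We ask what happens when it may also mix them, so that every hypothesis class is convex. We prove that the same axioms then force it to minimize a weighted sum of the risks. The risks need not be convex or smooth, and no continuity, neutrality or transitivity is imposed on the algorithm. We also determine exactly which environments can receive positive weight together. In least squares, a group of environments can learn collectively if and only if its covariate shift is absent or known in advance. When it is absent, the axioms single out model averaging. In regularized learning from arbitrary data, collective learning is possible if and only if the loss cannot imitate the regularizer. It is therefore possible for support vector machines, and impossible for kernel ridge regression and ReLU networks.

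## 1 Introduction

Models are often trained on data from several hospitals, devices or demographic groups whose risks are not measured in a common unit. Adapting the theorems of Arrow (1951) and Sen (1970), Muandet (2022) showed that this is a serious obstacle. An internally consistent algorithm that satisfies Pareto Optimality (PO), Independence of Irrelevant Hypotheses (IIH) and Invariance Restriction (IR) must be empirical risk minimization (ERM) on one environment. It therefore lacks Collective Intelligence (CI).

That paper discusses dropping each axiom in turn. It keeps one further assumption throughout: the algorithm is *proper*, so that when offered $\{f,g\}$ it must return $f$ or $g$. This is natural in an election. A learner, however, can evaluate and return the ensemble $(f+g)/2$.

Ensembles carry information that the two models do not. Under the squared loss,
$$\frac{r_i(f)+r_i(g)}{2}-r_i\Big(\frac{f+g}{2}\Big)=\frac14\,\mathbb E_{i}\big(f(X)-g(X)\big)^2 ,$$
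which is the ambiguity decomposition of Krogh and Vedelsby (1995). The right-hand side does not involve the labels. If the environments share an input distribution, the gain from ensembling is therefore a common unit, and dividing by it undoes any recalibration.

This leads to our question: *which algorithms satisfy the axioms when ensembles are allowed, and when can they learn from more than one environment?*

### 1.1 Our Contributions

- We show that on convex classes every algorithm satisfying the axioms minimizes a weighted sum of the risks (Theorem 1).
- We characterize the possible weights on every domain of risk profiles that is closed under rescaling and under adding affine functions (Theorem 2). This gives an exact criterion for two environments to be comparable.
- We evaluate the criterion for least squares with arbitrary prior knowledge of the covariances (Theorem 3), and for regularized learning from arbitrary data (Theorem 4). For linear models, the escape in the second setting is necessarily discontinuous (Proposition 1).

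Section 2 sets up the model, and Section 3 gives the general results. Section 4 applies them to learning problems. Section 5 discusses earlier work and implications, and Section 6 concludes.

## 2 Algorithmic Choice on Convex Classes

### 2.1 Learning Structure

Let $H$ be a real Hilbert space of dimension at least two, such as a parameter space or a reproducing kernel Hilbert space (RKHS). Let $B$ be a collection of non-empty convex subsets of $H$ that contains the convex hull of any three or fewer points. Segments $[f,g]$ and triangles thus replace the pairs and triples of the original argument.

A *learning algorithm* assigns to each risk profile $\mathbf r$ and each $\mathcal H\in B$ a non-empty set $\mathbb A_{\mathbf r}(\mathcal H)\subseteq\mathcal H$. It is *rational* if it has Sen's Properties $\alpha$ and $\beta$. Together these say that for $\mathcal G\subseteq\mathcal F$ in $B$,
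$$\mathbb A_{\mathbf r}(\mathcal F)\cap\mathcal G\neq\emptyset\quad\Longrightarrow\quad \mathbb A_{\mathbf r}(\mathcal G)=\mathbb A_{\mathbf r}(\mathcal F)\cap\mathcal G. \tag{1}$$

### 2.2 Risk Profile

There are $n\ge2$ environments. A *risk profile* is a map $\mathbf r=(r_1,\dots,r_n):H\to\mathbb R^n$ that is Lipschitz on bounded sets. A *tilt* of $\mathbf r$ adds a continuous affine function to each $r_i$. A *rescaling* of $\mathbf r$ is $b\mathbf r=(b_1r_1,\dots,b_nr_n)$ with all $b_i>0$.

The algorithm is defined on a *domain* $\mathcal D$, a non-empty set of profiles closed under tilts and rescalings. In least squares, tilts come from changing the labels. For any loss, they come from moving the centre $h_0$ of a regularizer $\lambda\|h-h_0\|^2$.

Let $\Delta_n$ be the probability simplex. We assume that $w\cdot\mathbf r$ attains its minimum on $\mathcal H$ for all $w\in\Delta_n$, $\mathbf r\in\mathcal D$ and $\mathcal H\in B$. This holds for compact classes, and for closed classes when the risks are strongly convex. It is used only to construct algorithms.

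### 2.3 The Axiomatic Method

The following conditions range over $\mathbf r,\mathbf r'\in\mathcal D$ and $\mathcal H\in B$. On a two-element class, each would be the axiom of the same name in Muandet (2022).

- **(PO)** If $f,g\in\mathcal H$ and $r_i(f)<r_i(g)$ for all $i$, then $g\notin\mathbb A_{\mathbf r}(\mathcal H)$.
- **(IIH)** If $\mathbf r=\mathbf r'$ on $\mathcal H$, then $\mathbb A_{\mathbf r}(\mathcal H)=\mathbb A_{\mathbf r'}(\mathcal H)$.
- **(IR)** If $r'_i=a_i+b_ir_i$ with $a_i\in\mathbb R$ and $b_i>0$ for all $i$, then $\mathbb A_{\mathbf r'}=\mathbb A_{\mathbf r}$.
- **(CI)** There is no $i$ such that $\mathbb A_{\mathbf r}(\mathcal H)\subseteq\arg\min_{\mathcal H}r_i$ for all $\mathbf r$ and $\mathcal H$.

We call an algorithm *admissible* if it is rational and satisfies PO, IIH and IR. An algorithm that violates CI is called an *ERM*, however it breaks ties.

## 3 Collective Learning

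### 3.1 Characterization of Admissible Algorithms

**Theorem 1.** *Let $\mathbb A$ be admissible. For each $\mathbf r\in\mathcal D$ there is a unique $w(\mathbf r)\in\Delta_n$ such that*
$$\mathbb A_{\mathbf r'}(\mathcal H)\subseteq\operatorname*{arg\,min}_{h\in\mathcal H}\ \sum_{i=1}^n w_i(\mathbf r)\,r'_i(h)\tag{2}$$
*for every tilt $\mathbf r'$ of $\mathbf r$ and every $\mathcal H\in B$.*

We call $w$ the *weight map* of $\mathbb A$. If the risks are strictly convex, it determines $\mathbb A$ completely. The next definition identifies the weight maps that can occur.

**Definition 1.** Two profiles in $\mathcal D$ are *linked* if their difference is affine on some segment of positive length. Write $\mathbf r\sim\mathbf r'$ if a finite chain of links in $\mathcal D$ joins them. Environments $i$ and $j$ are *comparable at* $\mathbf r$ if $b\mathbf r\sim\mathbf r$ implies $b_i=b_j$. The domain is *connected* if for all $\mathbf r,\mathbf r'$ there is $b$ with $\mathbf r'\sim b\mathbf r$.

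In words, two environments are comparable unless a chain of locally undetectable changes can alter the ratio of their units.

**Theorem 2.**

1. *A map $w:\mathcal D\to\Delta_n$ is the weight map of an admissible algorithm if and only if*
   - *(W1) $w(\mathbf r)=w(\mathbf r')$ for linked profiles, and*
   - *(W2) $w(b\mathbf r)$ is proportional to $(w_i(\mathbf r)/b_i)_i$.*
2. *Given $\mathbf r\in\mathcal D$ and $\alpha\in\Delta_n$, some admissible algorithm has $w(\mathbf r)=\alpha$ if and only if the environments in the support of $\alpha$ are pairwise comparable at $\mathbf r$.*
3. *On a connected domain, some admissible algorithm satisfies CI if and only if two distinct environments are comparable at some profile.*

**Remark 1.** Theorem 1 fails in dimension one. For odd $n\ge3$, strictly convex quadratic risks and compact intervals, it is admissible to return the point nearest the median of the $n$ minimizers. The theorem also fails without Property $\beta$, since the algorithm could then return every hypothesis that PO permits.

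### 3.2 Proofs

Let $\mathbb A$ be admissible, fix $\mathbf r^0\in\mathcal D$, and let $\mathcal T$ be the set of its tilts. For vectors in $\mathbb R^n$, $\le$ is the coordinatewise order, and $\ll$ means strict inequality in every coordinate. A scalar added to a vector is added to every coordinate.

The values of $\mathbf r\in\mathcal T$ at two distinct points, or at three non-collinear points, can be prescribed freely. Two members of $\mathcal T$ with the same value of $\mathbf r(g)-\mathbf r(f)$ differ by a constant on $[f,g]$. By IR and IIH they lead to the same choice from $[f,g]$. For $f\ne g$, define
$$N(f,g)=\{\mathbf r(g)-\mathbf r(f):\ \mathbf r\in\mathcal T,\ f\in\mathbb A_{\mathbf r}([f,g])\}.$$
Define $N^*(f,g)\subseteq N(f,g)$ in the same way, requiring $\mathbb A_{\mathbf r}([f,g])=\{f\}$. We use three facts.

- **(F1)** If $\mathbf r\in\mathcal T$, $p\in\mathbb A_{\mathbf r}(\mathcal H)$ and $q\in\mathcal H\setminus\{p\}$, then $\mathbf r(q)-\mathbf r(p)\in N(p,q)$. This follows from (1).
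- **(F2)** If $\delta\in N^*(f,g)$, then $-\delta\notin N(g,f)$.
- **(F3)** No $\delta\ll0$ lies in $N(f,g)$. This follows from PO.

In Lemmas 1–5, all points lie in a fixed open ball $Q$ of diameter $M$. Choose $L>0$ so that every $r^0_i$ is $(L/2)$-Lipschitz on $Q$. If $q-p=t(g-f)$ with $t\ge0$, then every $\mathbf r\in\mathcal T$ satisfies
$$\mathbf r(q)-\mathbf r(p)\le t\big(\mathbf r(g)-\mathbf r(f)+L\|g-f\|\big).\tag{3}$$
Indeed, the affine part of $\mathbf r$ scales exactly, and each of the two increments of $\mathbf r^0$ contributes at most $tL\|g-f\|/2$. The error in (3) does not grow with the tilt.

**Lemma 1.** *If $\delta\in N(f,g)$, $h\ne f$ and $\delta'\gg\delta+L\|h-g\|$, then $\delta'\in N^*(f,h)$.*

*Proof.* Suppose first that $f,g,h$ span a triangle $T$. Take $\mathbf r\in\mathcal T$ with $\mathbf r(g)-\mathbf r(f)=\delta$ and $\mathbf r(h)-\mathbf r(f)=\delta'$. A point $p\in T\setminus[f,g]$ has a barycentric coordinate $t>0$ at $h$. Then $q=p+t(g-h)$ lies in $T$, and (3) gives
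$$\mathbf r(q)-\mathbf r(p)\le t\big(\delta-\delta'+L\|g-h\|\big)\ll0.\tag{4}$$
By PO, $\mathbb A_{\mathbf r}(T)\subseteq[f,g]$. By (1), $\mathbb A_{\mathbf r}(T)=\mathbb A_{\mathbf r}([f,g])$, and this set contains $f$. Applying (1) again gives $\mathbb A_{\mathbf r}([f,h])=\mathbb A_{\mathbf r}(T)\cap[f,h]=\{f\}$.

If the points are collinear, take $\varepsilon>0$ with $\delta'\gg\delta+L\|h-g\|+2\varepsilon$. Take $g'$ off their line with $L\|g'-g\|<\varepsilon$. The first case gives $\delta+\varepsilon\in N(f,g')$, and then $\delta'\in N^*(f,h)$. ∎

**Lemma 2.** *Let $\delta\in N(f,g)$ and $\delta'\in N(f',g')$, where $f\ne f'$ and the four points lie in a convex set of diameter at most $\rho$. Then there are no $t,t'\in(0,1]$ with $t\delta+t'\delta'+4L\rho\ll0$.*

*Proof.* Put $q=f+t(g-f)$. By (F1) and (3), $N(f,q)$ contains a vector at most $t\delta+L\rho$. By Lemma 1, every $\gamma\gg t\delta+2L\rho$ lies in $N^*(f,f')$. Likewise, every $\gamma'\gg t'\delta'+2L\rho$ lies in $N^*(f',f)$. The stated inequality would allow $\gamma'=-\gamma$, contradicting (F2). ∎

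In Arrow's argument, sets of environments are decisive. Here that role is played by directions of improvement that are never refused once they are large enough.

**Definition 2.** A vector $\gamma\in\mathbb R^n$ is *decisive* if there is $\varepsilon>0$ such that, for all sufficiently large $R$, no vector $\delta\le-R(\gamma-\varepsilon)$ lies in any $N(f,g)$ with $f,g\in Q$. Let $P$ be the set of decisive vectors.

The set $P$ is open and closed under positive multiples. By (F3), it contains every $\gamma\gg0$. The next lemma turns a single choice, on a segment of any length, into a decisive vector.

**Lemma 3.** *If $\delta\in N(f,g)$ and $\gamma\gg\delta+5L\|g-f\|$, then $\gamma\in P$.*

*Proof.* Let $\rho=\|g-f\|$, and choose $\varepsilon>0$ with $\eta:=\gamma-2\varepsilon\gg\delta+5L\rho$. Let $R\ge1$ satisfy $R\varepsilon>5LM$. Suppose that some $\delta'\in N(f',g')$ satisfies
$$\delta'\le-R(\gamma-\varepsilon)=-R\eta-R\varepsilon.$$
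Choose a segment $[u_0,u_1]\subseteq[f,g]$ of positive length that contains neither $f$ nor $f'$. Take $\mathbf r\in\mathcal T$ with $\mathbf r(u_1)-\mathbf r(u_0)=2R\eta$, and let $p\in\mathbb A_{\mathbf r}([u_0,u_1])$. At least one of the points $q_\pm=p\pm(u_1-u_0)/2$ lies in $[u_0,u_1]$.

If $q_-$ does, then by (F1) and (3) the set $N(p,q_-)$ contains some $\delta''\le-R\eta+L\rho$. Hence
$$\delta+\delta''/R+4L\rho\le\delta-\eta+5L\rho\ll0.$$
Since $p\ne f$, this contradicts Lemma 2 applied within $[f,g]$.

If $q_+$ does, then $N(p,q_+)$ contains some $\delta''\le R\eta+L\rho$. Hence
$$\delta'+\delta''+4LM\le-R\varepsilon+5LM<0.$$
Since $p\neq f'$, this contradicts Lemma 2 applied within $Q$. So no such $\delta'$ exists. ∎

**Lemma 4.** *There is $w\in\Delta_n$ such that $w\cdot\delta\ge-5L\|g-f\|$ whenever $\delta\in N(f,g)$.*

*Proof.* We first establish two properties of $P$.

(a) *No three decisive vectors sum to zero.* Suppose that $\gamma_1,\gamma_2,\gamma_3$ do. Take a triangle $T$ with vertices $h_1,h_2,h_3$, indexed modulo 3. Given $R$, take $\mathbf r\in\mathcal T$ with $\mathbf r(h_{j+1})-\mathbf r(h_j)=-3R\gamma_j$ for each $j$. A point $p\in\mathbb A_{\mathbf r}(T)$ has a barycentric coordinate of at least $1/3$ at some $h_j$. Thus $q=p+(h_{j+1}-h_j)/3$ lies in $T$. By (F1) and (3), $N(p,q)$ contains a vector at most $-R\gamma_j+LM$. For large $R$, this contradicts $\gamma_j\in P$.

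(b) *If $\gamma+\gamma'\gg0$ and $\gamma'\notin P$, then $\gamma\in P$.* Choose $\varepsilon>0$ with $\gamma+\gamma'\gg2\varepsilon$. Since $\gamma'\notin P$, there are $R\ge5LM/\varepsilon$ and a vector $\delta$ in some $N(f,g)$ with $\delta\le-R(\gamma'-\varepsilon)$. Then $\delta+5LM\ll R\gamma$. Lemma 3 gives $R\gamma\in P$, so $\gamma\in P$.

Now let $\gamma_1,\gamma_2\in P$, and choose $\varepsilon>0$ with $\gamma_1-\varepsilon\in P$. By (a), $-(\gamma_1-\varepsilon)-\gamma_2\notin P$. By (b), $\gamma_1+\gamma_2\in P$. Thus $P$ is an open convex cone, and $0\notin P$ by (a).

Separation gives $w\ne0$ with $w\cdot\gamma\ge0$ on $P$. Since $P$ contains every $\gamma\gg0$, we have $w\ge0$ and may take $w\in\Delta_n$. The inequality now follows from Lemma 3. ∎

We remove the error term by repeating the proof of Lemma 1 with Lemma 4 in place of PO.

**Lemma 5.** *With this $w$, every $\delta\in N(f,g)$ satisfies $w\cdot\delta\ge0$.*

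*Proof.* Suppose that $w\cdot\delta=-2\varepsilon<0$. Choose $h$ off the line through $f$ and $g$ with $6L\|h-g\|<\varepsilon$. Let $\delta'=(-\varepsilon,\dots,-\varepsilon)$, and take $T$ and $\mathbf r$ as in the proof of Lemma 1.

For $p\in T\setminus[f,g]$ and $q=p+t(g-h)$ as before, the first inequality in (4) gives
$$w\cdot(\mathbf r(q)-\mathbf r(p))\le t(-\varepsilon+L\|g-h\|)<-5L\|q-p\|.$$
By (F1) and Lemma 4, $p$ is not chosen from $T$. Hence $\mathbb A_{\mathbf r}(T)\subseteq[f,g]$, and (1) gives $f\in\mathbb A_{\mathbf r}(T)$. By (F1), $\delta'\in N(f,h)$, which contradicts (F3). ∎

**Lemma 6.** *Let $\mathbf r$ and $\mathbf r'$ be linked. If $w\in\Delta_n$ satisfies (2) for all tilts of $\mathbf r$, and $w'\in\Delta_n$ satisfies it for all tilts of $\mathbf r'$, then $w=w'$.*

*Proof.* After tilting $\mathbf r'$, we may assume that $\mathbf r=\mathbf r'$ on a segment $[f,g]$ with $f\ne g$. If $w\ne w'$, choose $\gamma$ with $w\cdot\gamma>0>w'\cdot\gamma$. Let $\tau$ be continuous and affine with $\tau(f)=0$ and $\tau(g)=1$, and add $R\tau\gamma$ to both profiles.

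The risks are Lipschitz on $[f,g]$. So for large $R$, the $w$-weighted sum is strictly increasing from $f$ to $g$, and the $w'$-weighted sum is strictly decreasing. One profile therefore selects $\{f\}$ and the other selects $\{g\}$, contradicting IIH. ∎

*Proof of Theorem 1.* Apply Lemma 5 to the balls of radius $k=1,2,\dots$ about the origin, and let $w$ be a limit point of the resulting weights. Then $w\cdot\delta\ge0$ for all distinct $f,g\in H$ and all $\delta\in N(f,g)$. By (F1), every chosen hypothesis minimizes the weighted sum over its class. Uniqueness is Lemma 6 with $\mathbf r'=\mathbf r$. ∎

*Proof of Theorem 2.* (1) Lemma 6 gives (W1). IR and the uniqueness in Theorem 1 give (W2).

Conversely, given $w$, set $\mathbb A_{\mathbf r}(\mathcal H)=\arg\min_{\mathcal H}w(\mathbf r)\cdot\mathbf r$. This algorithm is rational and satisfies PO. A profile is linked to each of its tilts, so (W1) and (W2) give (2) and IR. Two profiles that agree on a convex class with more than one point are linked, so (W1) gives IIH.

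(2) If $b\mathbf r\sim\mathbf r$, then (W1) and (W2) force $b$ to be constant on the support of $w(\mathbf r)$. This proves necessity.

For sufficiency, let $w(\mathbf r')$ be proportional to $(\alpha_i/b_i)_i$ whenever $\mathbf r'\sim b\mathbf r$. This is well defined. Rescaling preserves links, so $b\mathbf r\sim b'\mathbf r$ implies $(b/b')\mathbf r\sim\mathbf r$, and then $b/b'$ is constant on the support of $\alpha$. On all remaining profiles, put $w=(1,0,\dots,0)$. Then (W1) and (W2) hold.

(3) On a connected domain, (W1) and (W2) make the support of $w(\mathbf r)$ independent of $\mathbf r$. By uniqueness of the weights, CI fails exactly when this support is a singleton. Now apply part 2. ∎

### 3.3 Summary

The axioms fix the form of the objective and leave only its weights open. Those weights must be recoverable from the non-affine part of the risks on any segment. It is essential that the algorithm can *evaluate* ensembles. If its choice from $[f,g]$ depended only on $\mathbf r(f)$ and $\mathbf r(g)$, the proof of Lemma 6 would apply to any two profiles, and (W2) would leave only ERM.

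## 4 Possibility of Collective Intelligence

### 4.1 Least Squares

Let $H=\mathbb R^d$ with $d\ge2$. The risk $\mathbb E_i(Y-\langle h,X\rangle)^2$ equals $\langle h,\Sigma_ih\rangle$ plus an affine function, where $\Sigma_i=\mathbb E_i[XX^\top]$. We call $\Sigma_i$ the covariance.

Let $\mathcal S$ be any non-empty set of $n$-tuples of positive definite matrices, representing the covariances considered possible. Let the domain consist of all rescalings and tilts of the corresponding profiles. Write $q_i$ for the quadratic part of $r_i$, and fix $v_0\ne0$.

**Theorem 3.** *The weights of an admissible algorithm have the same support $\mathcal E$ at every profile. A non-empty set $\mathcal E$ occurs in this way if and only if at least one of the following holds:*

- *(a) No shift: within each tuple of $\mathcal S$, the matrices $\Sigma_i$, $i\in\mathcal E$, are proportional to one another.*
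- *(b) Known shift: for each $i\in\mathcal E$, the matrix $\Sigma_i$ is the same in all tuples of $\mathcal S$, up to scale.*

*The admissible algorithms with support $\mathcal E$ are then exactly the minimizers of $\sum_i\alpha_ir_i/q_i(v_0)$, for a fixed $\alpha\in\Delta_n$ with support $\mathcal E$.*

*Proof.* Two profiles are linked exactly when some $v\ne0$ satisfies $q_i(v)=q_i'(v)$ for all $i$. Thus, for any $\mathbf r,\mathbf r'$ and $v\ne0$, the profile $\mathbf r'$ is linked to $b\mathbf r$ with $b_i=q'_i(v)/q_i(v)$. By (W1) and (W2),
$$\big(w_i(\mathbf r')\,q'_i(v)\big)_i\ \text{ is proportional to }\ \big(w_i(\mathbf r)\,q_i(v)\big)_i .\tag{5}$$
So the support is constant, and $v=v_0$ gives the stated form of the objective.

For $i,j\in\mathcal E$, (5) gives a polynomial identity $q'_iq_j=\kappa\,q_iq'_j$ with a constant $\kappa>0$. A positive definite form in at least two variables is irreducible over $\mathbb R$, because a linear factor would vanish at a non-zero vector. By unique factorization, $q_i$ is proportional to $q_j$ or to $q'_i$.

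Suppose that (a) fails at $\mathbf r$. Then every $i\in\mathcal E$ has some $j\in\mathcal E$ with $q_j$ not proportional to $q_i$. Hence $q'_i$ is proportional to $q_i$ for every $\mathbf r'$, which is (b).

Conversely, the stated weights satisfy (W2). Let $\mathbf r$ and $\mathbf r'$ be linked through $v$. Under (a), the ratio $q_i(v_0)/q'_i(v_0)$ is the same for all $i\in\mathcal E$. Under (b), $q_i=q'_i$ for all $i\in\mathcal E$. In either case (W1) holds. ∎

Under (a), let $\hat h_i$ be the least-squares solution of environment $i$. The algorithm returns the point of the class nearest to $\sum_i\alpha_i\hat h_i$ in the common covariance norm. The axioms thus characterize *model averaging*.

If $\mathcal S$ has non-empty interior, both conditions fail for every pair of environments. Arbitrarily small uncertainty about the covariances therefore leaves only ERM.

### 4.2 Kernel Machines and Deep Learning

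We now let the data be arbitrary. For each example $z$, let $\ell_z:H\to\mathbb R$ be its loss as a function of the hypothesis. Assume that each $\ell_z$ is Lipschitz on bounded sets and constant on some segment of positive length. Let $\mathcal D_\ell$ consist of all $n$-tuples of risks
$$r(h)=\sum_{k=1}^m c_k\,\ell_{z_k}(h)+\lambda\|h-h_0\|^2+a,$$
with $m\ge0$, $c_k>0$, $\lambda>0$, $h_0\in H$ and $a\in\mathbb R$. All of these quantities, and the examples $z_k$, may differ between environments.

**Definition 3.** The loss *imitates the regularizer* if some finite real linear combination of the functions $\ell_z$ differs from $\|h\|^2$ by an affine function on some segment of positive length.

**Theorem 4.** *If the loss imitates the regularizer, every admissible algorithm on $\mathcal D_\ell$ is an ERM. Otherwise, each $r_i$ determines its regularization constant $\lambda_i$, and the weight maps of admissible algorithms are exactly those of the objectives*
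$$\sum_{i=1}^n\alpha_i\,r_i/\lambda_i,\qquad\text{for a fixed }\alpha\in\Delta_n.\tag{6}$$
*In the latter case, CI is possible and every environment can have positive weight.*

*Proof.* Let $\mathbf s$ be the profile whose entries all equal $\|h\|^2$. Deleting one example from one environment produces a linked profile, because the loss of that example is constant on a segment. Deleting all examples and tilting gives $\mathbf r\sim(\lambda_1,\dots,\lambda_n)\mathbf s$. Hence the domain is connected, and every admissible algorithm has objective (6) with $\alpha=w(\mathbf s)$.

Suppose that the loss does not imitate the regularizer. If $\mathbf r$ and $\mathbf r'$ are linked, then on a segment $(\lambda_i-\lambda'_i)\|h\|^2$ is a combination of losses plus an affine function. Thus $\lambda_i=\lambda'_i$. Taking $\mathbf r'=\mathbf r$ shows that $\lambda_i$ is well defined. The weights in (6) therefore satisfy (W1) and (W2) for every $\alpha$.

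Suppose instead that $U-V-\|h\|^2$ is affine on a segment, where $U$ and $V$ are non-negative combinations of losses. Change the $i$-th entry of $\mathbf s$ along the chain
$$\|h\|^2\ \longrightarrow\ \|h\|^2+U\ \longrightarrow\ 2\|h\|^2+V\ \longrightarrow\ 2\|h\|^2 .$$
The middle step is a link. The outer steps insert or delete examples, so they are chains of links. Hence $b\mathbf s\sim\mathbf s$, where $b_i=2$ and all other entries equal 1. Since $i$ was arbitrary, no two environments are comparable at $\mathbf s$, and $\alpha$ is a vertex of $\Delta_n$. ∎

**Corollary 1.** *Consider a kernel machine whose RKHS has dimension at least two. Consider also a fully connected ReLU network with biases, at least one hidden layer and a scalar linear output, with $H$ its parameter space. On $\mathcal D_\ell$:*

| Model | Hinge, absolute or logistic loss | Squared or Huber loss |
|---|---|---|
| Kernel machine | CI is possible | only ERM |
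| ReLU network | only ERM | only ERM |

*Proof.* For a kernel machine, $\ell_{(x,y)}(h)=\ell(y,\langle h,k(x,\cdot)\rangle)$ is constant in directions orthogonal to $k(x,\cdot)$. Along a segment with parameter $t$, it has the form $\ell(y,a+ct)$, while $\|h\|^2$ is a strictly convex quadratic in $t$.

- A finite combination of hinge or absolute losses is affine on a subinterval, so it cannot imitate the regularizer.
- For the logistic loss, an imitating identity would extend to all real $t$ by analyticity. This is impossible because the loss grows at most linearly.
- The squared and Huber losses are strictly convex quadratics on an interval. They imitate the regularizer on a segment in the span of any non-zero $k(x,\cdot)$.

For the network, fix a unit in the last hidden layer. Set all parameters to zero except its bias and its outgoing weight. Varying only the bias leaves every loss constant. Setting both to $t\in[0,1]$ gives the prediction $u=t^2$, while $\|h\|^2=2t^2$.

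It remains to find a combination of losses that is a non-constant affine function of $u\in[0,1]$. For the hinge, absolute and Huber losses, a single negative label suffices, taken sufficiently negative in the Huber case. For the logistic and squared losses, use $\ell(-1,u)-\ell(1,u)$. Theorem 4 now gives the table. ∎

### 4.3 Stability

Objective (6) uses the regularizer as a common unit, and reading that unit requires exact risk values. Call an algorithm *stable* if the following holds on every segment $I$: whenever $\mathbf r^k\to\mathbf r$ uniformly on $I$, $h_k\in\mathbb A_{\mathbf r^k}(I)$ and $h_k\to h$, we have $h\in\mathbb A_{\mathbf r}(I)$.

The algorithms of Theorem 3 are stable. Indeed, by (5) their weights depend continuously on the second differences of the risks along $I$. With unrestricted data the answer is different.

**Proposition 1.** *Let $H=\mathbb R^d$ with $d\ge2$, and let $\ell_{(x,y)}(h)=\ell(y,\langle h,x\rangle)$ with $x$ ranging over $\mathbb R^d$. Suppose that $\phi=\ell(y,\cdot)$ is convex and not affine for some $y$. Then every stable admissible algorithm on $\mathcal D_\ell$ is an ERM.*

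*Proof.* We adapt the smoothing argument of Leshno et al. (1993). Let $I=\{e_1+te_2:0\le t\le1\}$. On $I$, every function $\phi(a+ct)$ is the loss of an example.

Let $\psi$ be the convolution of $\phi$ with a smooth, compactly supported probability density. Then $\psi''(a_0)>0$ for some $a_0$. As $c\to0$,
$$\frac{2\big(\psi(a_0+ct)-\psi(a_0)-ct\,\psi'(a_0)\big)}{c^2\,\psi''(a_0)}\longrightarrow t^2$$
uniformly on $[0,1]$. Approximating the convolution by Riemann sums gives functions $U_k$, each a non-negative combination of losses plus an affine function, with $U_k\to\|h\|^2$ uniformly on $I$.

Let $\alpha=w(\mathbf s)$, and suppose that $0<\alpha_i<1$ for some $i$. Add $U_k$ to the $i$-th entry of $\mathbf s$. The resulting profiles $\mathbf r^k$ satisfy $\mathbf r^k\sim\mathbf s$, so they have weight $\alpha$. On $I$ they converge to the rescaling $\mathbf r$ of $\mathbf s$ that doubles entry $i$. By (W2), $w(\mathbf r)\ne\alpha$.

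As in Lemma 6, apply a common tilt so that $w(\mathbf r)\cdot\mathbf r$ and $\alpha\cdot\mathbf r$ are uniquely minimized at opposite endpoints of $I$. Only the first endpoint is chosen under $\mathbf r$, while the choices under $\mathbf r^k$ converge to the second. This contradicts stability. Hence $\alpha$ is a vertex of $\Delta_n$, and the algorithm is an ERM because the domain is connected. ∎

## 5 Practical Implications

### 5.1 Social Choice Theory

Weighted sums are known to follow from invariance to additive constants (Blackwell and Girshick, 1954; d'Aspremont and Gevers, 1977; Roberts, 1980). Those results start from a complete and transitive ranking. Convex classes supply no such ranking: the algorithm may answer a segment with an interior point, and condition (1) alone does not exclude cycles (Peters and Wakker, 1991). Theorem 1 obtains the weighted sum without a ranking, using only the tilts of a single profile.

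Two ideas in the proof are borrowed. Lemma 1 is a convex version of the spreading of decisiveness in Arrow's theorem. The use of sets of utility differences, followed by separation, comes from Roberts (1979) and Lavi, Mu'alem and Nisan (2009). There, the required monotonicity comes from incentive compatibility. Here it is derived from the axioms, and Lemmas 3 and 5 handle interior choices and curvature.

The closest earlier work concerns Arrow's axioms on economic domains, surveyed by Le Breton and Weymark (2011).

- Linear utilities on lotteries lead to dictatorship (Kalai and Schmeidler, 1977; Hylland, 1980). So do convex feasible sets in the public-goods model of Duggan (1996).
- Le Breton and Weymark (2002) obtain possibility for analytic or Euclidean preferences on feasible sets with non-empty interior, where local information determines the whole preference.
- Brandl and Brandt (2020) obtain possibility on convex sets of lotteries by giving up transitivity.

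Our classes include segments, which reveal only part of a profile, and we retain both $\alpha$ and $\beta$. To our knowledge, no earlier result characterizes the rules in this setting or gives a necessary and sufficient condition on the domain.

### 5.2 Multi-source and Federated Learning

The usual federated objective is a weighted sum of local risks (McMahan et al., 2017). Theorem 1 shows that the axioms force this form even for non-convex models. Other routes to linear aggregation use different premises. Bajgiran and Owhadi (2021) require consistency when sets of experts are merged, and Boudou et al. (2026) require gradient aggregation to preserve monotonicity.

Muandet (2022) traces the impossibility to the lack of comparability across environments. Theorem 2 shows when the risks themselves supply that comparability. In least squares, arbitrary disagreement about the labels does no harm, and the obstacle is unknown disagreement about the inputs. Sharing the feature covariances in advance, with no labels, is enough to satisfy all the axioms.

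## 6 Discussion and Conclusion

Allowing ensembles turns the impossibility theorem into a characterization. Every admissible algorithm minimizes a weighted sum of risks, and it can give weight to several environments exactly when the shape of their risks identifies their relative units.

The analysis has limits. It needs arbitrary tilts, so it does not directly cover bounded labels combined with a regularizer whose centre is fixed. It needs Lipschitz risks, which excludes the empirical 0–1 loss. It needs all segments and triangles to be feasible, and for neural networks these mix parameters rather than predictions. Finally, the axioms are exact. How closely they can be met under a small unknown covariate shift remains open.
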